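# A Model-Free Nagumo Theorem for Strict-Feedback Systems on Compact Lipschitz Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proxy control barrier functions make an uncertain strict-feedback system safe by using an exact model of its top equation. This paper shows when that model can be dispensed with. Fix a compact safe set with Lipschitz boundary and a compact convex constraint on the first virtual input. Consider plants whose top equation is Lipschitz, or Osgood continuous, and whose lower equations can be driven arbitrarily fast in every direction, for instance through unknown gain matrices of full row rank. We construct one controller that is independent of the plant and uses exact measurements. It is safe from all interior initial states for every such plant for which some model-based controller is. No strict feasibility margin is assumed, and no bound, Lipschitz constant or control direction is known. For a smooth barrier function, the controller reads only its value and the lower states. Under strict feasibility all signals are bounded. Counterexamples show that the Osgood condition is sharp, and that neither the compactness of the constraint nor the regularity of the safe set can be omitted.

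## I. Introduction

Control barrier functions (CBFs) [1] turn Nagumo's invariance condition [2] into a controller. The condition says that at each boundary point of the safe set some input does not lead outward, and the model is used to find that input. For strict-feedback systems, Wang and Xu [3] showed that most of the model can be spared. Their proxy CBF (PCBF) scheme filters a reference using only the top equation, and leaves the other equations to a tracking controller. They left the removal of the remaining model, and input constraints, for future work.

Other methods replace the model by different prior knowledge. Prescribed performance and funnel control [4], [5], and the model-free CBFs derived from them [6], rely on a high-gain structure. Extremum seeking treats an unknown scalar control direction [7]. The zero-violation controller of [8] needs partial knowledge of the input matrix. Learning along a single trajectory uses known Lipschitz bounds [9], [10] or a statistical model [11].

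There is also a difficulty that more data does not remove. Learning errors are usually absorbed by a strict margin in Nagumo's condition, and such a margin often does not exist. For kinematic nonholonomic systems it is ruled out on compact safe sets of nonzero Euler characteristic [12], [13]. Without it, distance to the boundary that is lost in an experiment may never be regained.

This paper asks whether some plant can be made safe with its model but not without it. There are three contributions.

1. For compact Lipschitz safe sets, a compact convex virtual input set, Osgood top dynamics and sufficiently actuated lower dynamics, the answer is no (Theorem 2). One controller with exact measurements succeeds whenever any controller succeeds from all interior initial states. To our knowledge, no earlier model-free design works under a condition that is also necessary for model-based safety.
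2. In this setting, all signals are bounded under strict feasibility. For a smooth barrier function, the controller inherits the linear CBF rates of a Lipschitz plant. At fine resolution it intervenes at most slightly more than a slightly tightened model-based filter (Theorem 3).
3. The first result fails for every non-Osgood modulus, for unbounded virtual inputs, for a single initial state, and for irregular safe sets (Theorem 4).

The decomposition is that of [3], and the tracking tubes are those of [4], [5]. Searching through candidates and discarding those that fail a test goes back to [14]–[16], and short test inputs are used in [9]. Freezing a normal vector is the extremal shift of [17], and inner approximations of constraint sets are used in [18]. The model-based meaning of our boundary condition is classical [2], [19]. What is added here is a search in decreasing order of promised rates, whose losses are small enough to require no margin.

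Sec. II states the problem, Sec. III gives the design, Sec. IV treats performance and limits, and Sec. V concludes. Proofs are in the Appendix.

*Notation:* $[n]=\{1,\dots,n\}$ and $\bar z_i=(z_1,\dots,z_i)$. $B(a,r)$ is a closed Euclidean ball. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. It satisfies $\omega(ks)\le k\omega(s)$ for $k\ge1$, and $s\le\omega(s)/\omega(1)$ for $s\le1$.

## II. Motivation and Problem Formulation

### A. Motivation

Consider a unicycle with uncalibrated drives:
$$
\dot x=\begin{bmatrix}\cos x_3&0\\ \sin x_3&0\\0&1\end{bmatrix}G\,(z_1-z^\circ),\qquad
\dot z_1=f_1(x,z_1)+g_1(x,z_1)u+d. \tag{1}
$$
The matrix $G$, the offset $z^\circ$, the drift $f_1$ and the invertible matrix $g_1$ are unknown. The state $x$ must stay in $[-1,1]^3$.

At the wall $x_2=1$ with heading $x_3=0$, no value of $z_1$ changes the distance to the wall to first order. Hence Condition (i) of [3, Theorem 1] fails, and so does every strict barrier inequality. A designer who knows the model can still use $z_1=z^\circ$ there. A designer who does not must experiment, through drives whose control directions are also unknown.

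### B. Problem Formulation

Consider the plant
$$
\dot x=F_0(x,z_1,d),\qquad \dot z_i=F_i(x,\bar z_i,z_{i+1},d),\quad i\in[n],\qquad z_{n+1}=u, \tag{2}
$$
with $x\in\mathbb R^p$ and $z_i\in\mathbb R^{p_i}$. The disturbance $d$ is measurable and takes values in a compact set $\mathcal D$. All $F_i$ are continuous. For $i\ge1$ they are locally Lipschitz in the arguments other than $d$, uniformly in $d$. Strict-feedback systems are the case $F_i=f_i+g_iz_{i+1}+d_i$. **All of $F_0,\dots,F_n$ and $\mathcal D$ are unknown.**

Safety means
$$
x(t)\in\mathcal C,\qquad z_1(t)\in Z,\qquad t\ge0. \tag{3}
$$
Here $Z$ is compact and convex, and contains a ball $B(z_c,\rho_c)$ with $0<\rho_c\le1$. For $n=0$, (2) is a general nonlinear system with the input constraint $u\in Z$. For $n\ge1$ the input is unconstrained.

**Assumption 1.** The set $\mathcal C$ is compact, and one of the following holds.

(A) The state $x$ is measured. A bounded Lipschitz field $\theta$ and a number $s_0>0$ are known such that
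$$
y+s(\theta(y)+w)\in\mathcal C\qquad\text{for }y\in\mathcal C,\ 0\le s\le s_0,\ \|w\|\le3. \tag{4}
$$

(B) $\mathcal C=\{h\ge0\}$, where $\nabla h$ is locally Lipschitz and nonzero on $\{h=0\}$. Only the value $h(x)$ is measured.

In both cases $z_1,\dots,z_n$ are measured.

Case (A) covers every compact set that is locally the epigraph of a Lipschitz function, including convex bodies. Indeed, (4) then holds locally with constant vectors $\theta_j$. Take $\theta=\sum_j\phi_j\theta_j$ for a subordinate partition of unity, and make the moves $s\phi_j(y)(\theta_j+w)$ one after another.

**Assumption 2.** On $\mathcal C\times Z\times\mathcal D$,
$$
\|F_0(x,z,d)-F_0(x',z',d)\|\le\omega(\|x-x'\|+\|z-z'\|) \tag{5}
$$
for an unknown modulus satisfying Osgood's condition $\int_0^1ds/\omega(s)=\infty$.

Every Lipschitz $F_0$ qualifies.

**Assumption 3.** For all $i\in[n]$, $x\in\mathcal C$, $\bar z_i$ and $e\ne0$,
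$$
\sup_v\min_{d\in\mathcal D}\ e^\top F_i(x,\bar z_i,v,d)=\infty. \tag{6}
$$

For strict-feedback systems, (6) says exactly that $g_i$ has full row rank.

An initial state is *interior* if $x(0)\in\operatorname{int}\mathcal C$ and, when $n\ge1$, $z_1(0)\in\operatorname{int}Z$. A *safe strategy* from an initial state assigns to each disturbance a solution of (2) satisfying (3). We require that $z_1$ is right-continuous with left limits, and that $(x,z_1)$ on $[0,t]$ depends only on $d$ on $[0,t)$. A plant is *securable* if it has a safe strategy from every interior initial state. Such strategies may use the whole model.

**Problem 1.** Find one controller that is safe for every securable plant satisfying Assumptions 2 and 3.

A unit vector $\zeta$ is an *inward normal* at $y\in\mathcal C$ if the interior of $B(y-r\zeta,r)$ misses $\mathcal C$ for some $r>0$. In case (B) these are the vectors $\nabla h(y)/\|\nabla h(y)\|$ with $h(y)=0$. Nagumo's condition with margin $a\ge0$ reads
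$$
\max_{z\in Z}\min_{d\in\mathcal D}\ \zeta^\top F_0(y,z,d)\ge a\qquad\text{for all such }(y,\zeta). \tag{N$_a$}
$$

## III. Model-Free PCBF Control Design

### A. System Decomposition

The controller consists of modules $0,\dots,n$. Module $i$ produces a reference $\mu_{i+1}$ and a tolerance $\rho_{i+1}\in(0,1]$, and the input is $u=\mu_{n+1}$. Module $0$ controls the proxy subsystem, which is the equation for $x$. Module $i\ge1$ enforces
$$
\|z_i-\mu_i\|<\rho_i. \tag{7}
$$
For $n\ge1$ we start from $\mu_i(0)=z_i(0)$, $i\in[n]$, and $\mu_{n+1}(0)=0$. We take $\rho_1(0)=\min\{1,\operatorname{dist}(z_1(0),\partial Z)\}$ and set the other tolerances to $1$. For $n=0$ we start from $(\mu_1,\rho_1)=(z_c,\rho_c)$.

Fix any $\bar\epsilon\in(0,1]$. Each module works in its own consecutive *rounds* $[t_k,t_{k+1})$. At time $t_k$ it reads a *margin* $m_k>0$ and starts a continuous *score* $\sigma$ with $\sigma(t_k)=0$. It also forms a list of *bids*
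$$
(v_1,r_1),\dots,(v_N,r_N),\qquad r_1\ge\dots\ge r_N.
$$
The bid $(v,r)$ is the hypothesis that the reference $v$ makes the score grow at rate at least $r$. Put
$$
\epsilon_k=\min\{m_k^2,\bar\epsilon\},\qquad \delta_k=\epsilon_k^2/N.
$$
Starting from $j=1$, the module proceeds as follows.

1. *Ramp.* During a time $\delta_k$, move $(\mu,\rho)$ affinely to $(v_j,\rho_c\epsilon_k)$. Let $s$ be the time at which the ramp ends.
2. *Hold.* Keep $(\mu,\rho)$ constant. If $j<N$, drop the bid at the first time $t$ with $\sigma(t)-\sigma(s)=r_j(t-s)-\delta_k$, and return to step 1 with $j+1$.
3. *Stop.* End the round, possibly during a ramp, at $t_k+\epsilon_k$ or when a *guard* fires, whichever comes first.

Margins, scores, lists and guards are specified below. Call a bid *truthful* in a round if $\dot\sigma\ge r_j$ almost everywhere while it is held.

**Lemma 1.** If bid $j$ is truthful, no later bid is started. If also $|\dot\sigma|\le M$, then throughout the round
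$$
\sigma(t)\ge r_j(t-t_k)-(M+|r_j|+1)\epsilon_k^2. \tag{8}
$$

Nothing is identified. A disturbance can make a bad reference look good, but only by delivering the promised rate.

### B. Proxy Subsystem Control Design

In case (B), let $m_k=h(x(t_k))$ and $\sigma(t)=h(x(t))-m_k$. The guard fires when $|\sigma|=m_k/2$.

In case (A), let $L\ge1$ bound both $\|\theta\|$ and the Lipschitz constant of $\theta$. Fix $\bar m\in(0,s_0]$ with $L(L+1)\bar m\le1$, and define
$$
H(x)=\max\{s\in[0,\bar m]:\ \operatorname{dist}(x-s\theta(x),\mathcal C)\le s\}. \tag{9}
$$
Put $x_k=x(t_k)$ and $m_k=H(x_k)$. If $m_k=\bar m$, the score is zero. Otherwise choose $y\in\mathcal C$ nearest to $x_k-m_k\theta(x_k)$ and set
$$
\zeta=\frac{y-x_k+m_k\theta(x_k)}{m_k},\qquad
\kappa=\zeta^\top\theta(x_k)-1,\qquad
\sigma(t)=\frac{\zeta^\top(x(t)-x_k)}{\kappa}.
$$
Appendix B shows that $\zeta$ is an inward normal and that $1\le\kappa\le L$. The guard fires when $\|x-x_k\|=m_k/2$.

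Both cases use the same list. Choose $\gamma,\xi>0$ with $\gamma\xi\le1$, and with $\xi<\bar m$ in case (A). Let $\mathcal N_\epsilon$ be a maximal $\epsilon$-separated subset of $Z$, and put $V_\epsilon=(1-\epsilon)\mathcal N_\epsilon+\epsilon z_c$. The bids are
$$
\big(v,\ \gamma(\xi-m_k)-l\epsilon_k\big),\qquad v\in V_{\epsilon_k},\quad l=0,\dots,\lceil2/\epsilon_k\rceil.
$$
Bids of equal rate are ordered by increasing distance from the value at $t_k$ of a causal nominal command $z_d\in Z$.

**Theorem 1.** Suppose that Assumptions 1 and 2 and (N$_a$) hold with $a\ge0$, and that $x(0)\in\operatorname{int}\mathcal C$. Let module $0$ run on $[0,T)$ with $\|z_1-\mu_1\|\le\rho_1$. Then $x\in\operatorname{int}\mathcal C$ and $z_1\in Z$ on $[0,T)$. There are constants $c,\underline m>0$, independent of $T$ and $d$, such that
$$
\int_{m_k}^{\underline m}\frac{ds}{\omega(s)}\le c\,t_k\qquad\text{for all }k. \tag{10}
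$$
If $a>0$, then $m_k\ge\underline m$ for all $k$.

The guards alone prevent a violation within a round. The purpose of (10) is to exclude infinitely many rounds that reach the boundary in finite time.

### C. Virtual Tracking Subsystem Control Design

Module $i\ge1$ uses the signal $1-\|e_i\|^2$, where $e_i=(z_i-\mu_i)/\rho_i$. Its value at $t_k$ is the margin, and its increment since $t_k$ is the score. The guard fires when $|\sigma|=m_k/2$. For a fixed dense sequence $v_1,v_2,\dots$ in $\mathbb R^{p_{i+1}}$, the list is
$$
(v_j,\sqrt{\epsilon_k}),\qquad j=1,\dots,\lceil1/\epsilon_k\rceil. \tag{11}
$$

Call a module *regular* on $[0,T)$ if its margins and the lengths of its completed rounds have positive lower bounds. Its lists then have bounded length, and its signals $\mu$, $1/\rho$, $\dot\mu$ and $\dot\rho$ are bounded.

**Proposition 1.** Let Assumption 3 hold, and let the closed loop run on $[0,T)$ with $T\le\infty$. If $i\in[n]$ and modules $0,\dots,i-1$ are regular on $[0,T)$, then so is module $i$.

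### D. Safety Guarantee of the Overall System

**Theorem 2.** Under Assumptions 1–3, the following are equivalent.

(i) The plant is securable.

(ii) Condition (N$_0$) holds.

(iii) For every interior initial state and every disturbance, the controller above produces a solution on $[0,\infty)$ with $x(t)\in\operatorname{int}\mathcal C$ and $z_1(t)\in Z$. Its input is continuous and piecewise affine, with finitely many pieces on each bounded interval.

The design parameters need no tuning to the plant. In case (B), the controller does not even depend on the function $h$ or on the dimension $p$.

Without a constraint on $z_1$, the list (11) can also be used in module $0$.

**Corollary 1.** Let $h$ be $C^1$, let $\mathcal C=\{h\ge0\}$ be compact, and let Assumption 3 hold. Suppose that
$$
\sup_{z\in\mathbb R^{p_1}}\min_{d\in\mathcal D}\ \nabla h(y)^\top F_0(y,z,d)>0\qquad\text{whenever }h(y)=0. \tag{12}
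$$
Run module $0$ as in case (B), but with the list (11) and $\rho_c=\rho_1(0)=1$. If $h(x(0))>0$, then every closed-loop solution is global, $\inf_t h(x(t))>0$, and the state, $u$ and $\dot u$ are bounded.

**Remark 1.** Condition (i) of [3, Theorem 1] implies (12) for every drift $f_0$. For compact safe sets and gains $g_1,\dots,g_n$ of full row rank, Corollary 1 therefore solves [3, Problem 1] under that condition with $f_0$, $g_0$ and all control directions unknown.

**Example 1.** Take the ship model of [3] with disturbances added:
$$
\dot x=z_1+d_0,\qquad \dot z_1=bu+b_1z_1+b_2z_1^3+d_1,\qquad |d_0|\le D.
$$
Here $d_1$ is bounded, and $b\ne0$, $b_1$, $b_2$ and $D$ are unknown. Impose $|x|\le\pi/9$ and the yaw rate limit $|z_1|\le R$. Condition (N$_0$) reads $D\le R$. If it holds, even with equality, the controller is safe. If it fails, no controller is safe from all interior initial states.

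**Example 2.** In (1), let $z^\circ\in Z$. The choice $z=z^\circ$ verifies (N$_0$) on every set. The controller is thus safe on every compact Lipschitz domain, even if $g_1$ is a state-dependent rotation through an arbitrary angle.

## IV. Performance and Limits of Model-Free Safety

In case (B), a designer with the model could solve
$$
J_\eta(t,x)=\min\Big\{\|z-z_d(t,x)\|:\ z\in Z,\ \min_d\nabla h(x)^\top F_0(x,z,d)\ge\gamma(\xi-h(x))+\eta\Big\},
$$
where $\min\emptyset=\infty$. This is the intervention of the robust CBF filter for $h-\xi$, with its constraint tightened by $\eta$.

**Theorem 3.** Let Assumptions 1–3 and (N$_0$) hold, and let the initial state be interior.

(i) If (N$_a$) holds with $a>0$, then $x$ stays at a positive distance from $\partial\mathcal C$, and the state, $u$ and $\dot u$ are bounded.

(ii) In case (B), let $F_0$ be Lipschitz. Suppose that $\max_{z\in Z}\min_d\nabla h^\top F_0\ge-\lambda h$ at the points of $\mathcal C$ near $\partial\mathcal C$, for some unknown $\lambda>0$. Then $h(x(t))\ge ce^{-\lambda t}$ for some $c>0$.

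(iii) In case (B), let $z_d$ be a Lipschitz function of $(t,x)$, and let $\eta>0$. If $\bar\epsilon$ is small enough, depending on the plant, $z_d$ and $\eta$, then
$$
\|z_1(t)-z_d(t,x(t))\|\le J_\eta(t,x(t))+\eta\qquad\text{for all }t\ge\bar\epsilon.
$$

For the negative results, take $n=0$ and no disturbance. A *controller* is now any deterministic rule that gives $u(t)\in Z$ from the state history on $[0,t]$. It *keeps a plant in $S$ from $x^0$* if every closed-loop solution in $S$ starting at $x^0$, including the trivial one on $\{0\}$, extends to a solution in $S$ on $[0,\infty)$.

**Theorem 4.** Let $\mathcal C=[0,1]\times[-1,1]$ and $x^0=(1/2,0)$. In each of the settings (i)–(iii), every controller fails to keep some plant of the stated kind in $\operatorname{int}\mathcal C$ from $x^0$.

(i) $Z=[-1,1]^2$, and $\omega$ is any given modulus with $\int_0^1ds/\omega(s)<\infty$. The plant satisfies (5) with a multiple of $\omega$. From every interior state, some input keeps it in $\operatorname{int}\mathcal C$.

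(ii) $Z=\mathbb R\times[-1,1]$, and the plant is smooth. From every interior state, some input keeps it in $\operatorname{int}\mathcal C$.

(iii) $Z=[-1,1]^2$, and the plant is smooth. From $x^0$, some input keeps it in $\operatorname{int}\mathcal C$.

Moreover:

(iv) For $\mathcal C=\{|x_1|\le1,\ 0\le x_2\le x_1^2\}$ and $Z=[-1,1]$, there are two securable Lipschitz plants such that no controller keeps both in $\mathcal C$ from all interior states.

**Remark 2.** By Theorem 2 and Theorem 4(i), Osgood continuity is the exact regularity threshold for model-free invariance of the interior. Part (iii) shows where a model remains necessary: when only some states of $\mathcal C$ can be kept safe.

## V. Conclusion

Under Assumptions 1–3, Nagumo's condition characterizes model-based and model-free safety alike, and one controller serves all plants. The result concerns what is possible in principle. It assumes exact continuous measurements, its lists grow exponentially with $p_1$, and for $n\ge1$ it does not constrain $u$. At zero margin, the switching rate and the lower states may grow without bound as $t\to\infty$. Efficient lists and measurement noise are not treated here.

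## Appendix

### A. Proof of Lemma 1

A truthful bid never meets the dropping test, so only bids $l\le j$ are started. On a hold interval of length $\tau$, the score gains at least $r_l\tau-\delta_k\ge r_j\tau-\delta_k$. On a ramp interval of length $\tau\le\delta_k$, it gains at least $r_j\tau-(M+|r_j|)\delta_k$. There are at most $N$ intervals of each kind, and $N\delta_k=\epsilon_k^2$. Summing gives (8). ∎

### B. Proof of Theorem 1

The proof has three steps. The constants $c$ may change from line to line, but do not depend on $T$, $k$ or $d$. Write $\Delta(x)=\operatorname{dist}(x,\partial\mathcal C)$.

*(i) Geometry of case (A).* Let $x\in\mathcal C$ and $m=H(x)$, and let $y\in\mathcal C$ be nearest to $x-m\theta(x)$. Then $\|x-y\|\le(L+1)m$. Hence $\|\theta(x)-\theta(y)\|\le1$ and $\|x-y-m\theta(y)\|\le2m$. By (4), $B(x,m)\subset\mathcal C$. Also, $x-s\theta(x)\in\mathcal C$ for $0\le s\le\Delta(x)/L$. Therefore
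$$
\min\{\bar m,\Delta(x)/L\}\le H(x)\le\Delta(x). \tag{13}
$$

Now let $0<m<\bar m$. Maximality in (9) forces the distance there to equal $m$. Thus $x-m\theta(x)=y-m\zeta$ with $\|\zeta\|=1$, and $\zeta$ is an inward normal at $y$. By (4), $y+s(\theta(y)-3\zeta)\in\mathcal C$ for small $s>0$, so
$$
\|m\zeta+s(\theta(y)-3\zeta)\|\ge m.
$$
Letting $s\downarrow0$ gives $\zeta^\top\theta(y)\ge3$. Hence $\kappa=\zeta^\top\theta(x)-1\in[1,L]$.

We claim that for each $M>0$ and all sufficiently small $m$,
$$
H(x+b)\ge m+\zeta^\top b/\kappa-c_1m^3\qquad\text{whenever }\|b\|\le Mm^2, \tag{14}
$$
where $c_1=2LM+8L^2M^2$. Put $\tau=\zeta^\top b/\kappa-c_1m^3$ and $s=m+\tau$. For small $m$ we have $|\tau|\le2Mm^2$ and $0\le s\le2m\le\bar m$. Moreover,
$$
x+b-s\theta(x+b)-y=-m\zeta+w,\qquad w=b-\tau\theta(x)-s\big(\theta(x+b)-\theta(x)\big),
$$
and $\|w\|\le4LMm^2$. Using $\sqrt{m^2+A}\le m+A/(2m)$ and $\kappa\ge1$, we obtain
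$$
\|-m\zeta+w\|\le m-\zeta^\top w+\frac{\|w\|^2}{2m}
\le m-\zeta^\top b+(\kappa+1)\tau+c_1m^3\le m+\tau=s.
$$
So $s$ is admissible in (9) at $x+b$, which proves (14).

*(ii) One round.* Set $L=1$ in case (B). The guard, together with (13) in case (A), keeps $x$ in $\operatorname{int}\mathcal C$ and gives
$$
m_{k+1}\ge m_k/(2L). \tag{15}
$$
The pairs $(\mu,\rho)$ with $B(\mu,\rho)\subset Z$ form a convex set. This set contains the initial pair and every ramp target, so $z_1\in Z$. Consequently $\|\dot x\|$ and $|\dot\sigma|$ are bounded by a constant $M$.

Call a completed round *small* if $m=m_k\le m_*$. The threshold $m_*\le\min\{\sqrt{\bar\epsilon},\xi/2\}$ will be decreased finitely many times. In a small round, $\epsilon_k=m^2$ and $Mm^2<m/2$. The guard therefore does not fire, and $t_{k+1}-t_k=m^2$.

In case (A), let $y,\zeta,\kappa$ be as in the design. In case (B), let $y\in\partial\mathcal C$ be nearest to $x(t_k)$, and put $\kappa=1/\|\nabla h(y)\|$ and $\zeta=\kappa\nabla h(y)$. In that case $\Delta\le ch$ on $\mathcal C$, because $\mathcal C$ is compact and $\nabla h\ne0$ on its boundary. In both cases, throughout the round,
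$$
\|x-y\|\le cm,\qquad \dot\sigma\ge\zeta^\top\dot x/\kappa-cm,\qquad 1/c\le\kappa\le c.
$$

Let $z^*$ attain the maximum in (N$_a$) at $(y,\zeta)$, and choose $v\in V_{\epsilon_k}$ within $cm^2$ of $z^*$. While $v$ is held, $\|z_1-z^*\|\le cm^2$. By (5), for every disturbance,
$$
\dot\sigma\ge\ell:=a/c-c\,\omega(m).
$$
For small $m_*$ we have $\ell\ge-1$. The listed rates start in $[\gamma\xi/2,1]$ and descend in steps of $m^2$ to $-1$ or below. Pair $v$ with the largest listed rate $r\le\ell$. This bid is truthful, and it satisfies $|r|\le2$ and $r\ge\min\{\gamma\xi/2,\ell-m^2\}$.

Apply Lemma 1, together with (14) in case (A). Every small round satisfies
$$
m_{k+1}\ge m_k+m_k^2\big(a'-c\,\omega(m_k)\big),\qquad a'=\min\{a/c,\gamma\xi/2\}. \tag{16}
$$

*(iii) Summation.* Decrease $m_*$ so that the right side of (16) is at least $m_k/2$, and at least $m_k$ if $a>0$. Put
$$
\underline m=\min\{m_0,\ m_*/(2L)\},\qquad \Phi(m)=\int_m^{\underline m}\frac{ds}{\omega(s)}.
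$$
Then $\Phi(m_0)\le0$. After a round that is not small, (15) gives $m_{k+1}\ge\underline m$, so $\Phi(m_{k+1})\le0$. After a small round, (16) gives
$$
\Phi(m_{k+1})-\Phi(m_k)\le\frac{c\,m_k^2\,\omega(m_k)}{\omega(m_k/2)}\le2c\,(t_{k+1}-t_k).
$$
Induction yields (10). If $a>0$, small rounds do not decrease the margin, so $m_k\ge\underline m$ for all $k$. ∎

### C. Proof of Proposition 1

We first prove a statement about any module that uses the list (11).

**Claim.** Let the margin, score and guard be formed from a signal $q(w(t))$ as in Sec. III-C. Suppose that $w$ is locally absolutely continuous with values in a compact set $W$, and that $q\ge0$ is Lipschitz on $W$. Suppose that a signal $v$ with $\|v-\mu\|\le\rho$ satisfies, almost everywhere,
$$
\|\dot w\|\le S(\|v\|),\qquad \tfrac{d}{dt}q(w)\ge\psi(w,v),
$$
where $S$ is nondecreasing and $\psi$ is continuous. If $\sup_v\psi(w,v)>0$ whenever $q(w)=0$, then the module is regular.

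*Proof of the Claim.* By compactness and density, there are $N_*$ and $\eta>0$ with the following property. For each $w\in W$ with $q(w)\le\eta$, some $j\le N_*$ satisfies
$$
\psi(w',v')\ge\eta\qquad\text{for }w'\in W\cap B(w,\eta),\ v'\in B(v_j,\eta). \tag{17}
$$
Let $M_1=S(1+\max_{j\le N_*}\|v_j\|)$. Choose $m'\in(0,\sqrt{\bar\epsilon}\,]$ so small that $m_k\le m'$ implies $2m_k\le\eta$, $M_1\epsilon_k\le\eta$ and $1/\epsilon_k\ge N_*$.

Consider a round with $m_k\le m'$. If it ends during its first ramp, only bid $1$ is started. Otherwise let $s$ be the end of that ramp. The guard gives $q(w(s))\le\eta$. Take $j$ from (17) at $w(s)$.

From time $s$ until bid $j$ is dropped or the round ends, $\mu$ lies in the convex hull of $v_1,\dots,v_j$. During that time $\|w-w(s)\|\le M_1\epsilon_k\le\eta$. While bid $j$ is held, its tolerance and its rate $\sqrt{\epsilon_k}=m_k$ are both at most $\eta$. So bid $j$ is truthful and is never dropped.

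Such rounds therefore use only the first $N_*$ references. All other rounds have $\epsilon_k\ge(m')^2$, so their lists have bounded length. Hence $\mu$ is bounded, and $q(w(t))$ has a Lipschitz constant $M$.

Choose $m''\le m'$ with $(2M+2)m''\le1$. If $m_k\le m''$, the guard does not fire, and Lemma 1 gives
$$
m_{k+1}\ge m_k+m_k^3-(M+2)m_k^4\ge m_k.
$$
Otherwise $m_{k+1}\ge m''/2$. Thus $m_k\ge\min\{m_0,m''/2\}$ for all $k$. Each completed round lasts at least $\min\{\epsilon_k,m_k/(2M)\}$. This proves the Claim.

Now suppose that modules $0,\dots,i-1$ are regular. The guards enforce (7), so $(x,\bar z_i)$ is bounded. Also $\rho_i$ is bounded away from zero, and $\|\dot\mu_i\|,|\dot\rho_i|\le\Lambda$ for some $\Lambda$. Take
$$
w=(x,\bar z_i,e_i,\rho_i),\qquad q=1-\|e_i\|^2,\qquad v=z_{i+1}.
$$
Since $\rho_i\dot e_i=F_i-\dot\mu_i-\dot\rho_ie_i$, the bound on $\dot w$ holds for a suitable $S$. The second inequality of the Claim holds with
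$$
\psi(w,v)=\frac{2}{\rho_i}\Big(\min_d\big[-e_i^\top F_i(x,\bar z_i,v,d)\big]-2\Lambda\Big).
$$
By (6), $\sup_v\psi=\infty$ when $\|e_i\|=1$. The Claim applies. ∎

### D. Proofs of Theorem 2 and Corollary 1

*(ii) ⇒ (iii).* The closed loop is built event by event, where an event is the end of a ramp, a hold or a round in some module. Between events, $u$ is affine in time. The plant then has a unique local solution, by the theorems of Carathéodory and Osgood. The guards keep all margins positive. Each round has positive length and contains finitely many events of its own module.

Let $[0,T)$ be the maximal interval on which the solution exists and events do not accumulate. On this interval (7) holds. Suppose that $T<\infty$. By (10) and Osgood's condition, the margins of module $0$ are bounded away from zero. Its completed rounds last at least $\min\{\epsilon_k,m_k/(2M)\}$, so it is regular. By Proposition 1, all modules are regular.

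Hence only finitely many events occur before $T$. The state and its derivative are bounded, so the state has a limit at $T$. At this limit, $x\in\operatorname{int}\mathcal C$ and (7) holds. The construction then continues past $T$, a contradiction. So $T=\infty$, and Theorem 1 gives the constraints.

*(iii) ⇒ (i).* The closed-loop solution is unique and depends causally on $d$. It therefore defines a safe strategy.

*(i) ⇒ (ii).* Suppose that (N$_0$) fails at $(y,\zeta)$, and let $r$ be the radius in the definition of $\zeta$. The function $\varphi(x)=\|x-y+r\zeta\|-r$ is nonnegative on $\mathcal C$, with $\varphi(y)=0$ and $\nabla\varphi(y)=\zeta$. By uniform continuity there are $b,\eta>0$, and for each $z\in Z$ a value $d_z\in\mathcal D$, such that
$$
\nabla\varphi(x)^\top F_0(x,z',d_z)\le-b\qquad\text{for }x\in\mathcal C\cap B(y,\eta),\ z'\in Z\cap B(z,\eta).
$$
Let $M$ bound $\|F_0\|$ on $\mathcal C\times Z\times\mathcal D$. By Assumption 1, interior points are dense in $\mathcal C$. Choose an interior initial state with $\|x(0)-y\|\le\eta/2$ and $\varphi(x(0))<b\eta/(2M)$.

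Given a safe strategy, construct a disturbance recursively from $\tau_0=0$. The value $z_1(\tau_j)$ is determined by the past. Apply $d=d_{z_1(\tau_j)}$ until the first time $\tau_{j+1}$ at which $\|z_1-z_1(\tau_j)\|\ge\eta$, or forever if there is no such time. Right-continuity gives $\tau_{j+1}>\tau_j$. The times $\tau_j$ cannot accumulate, because the response to the resulting disturbance has left limits.

Therefore $\dot\varphi\le-b$ almost everywhere on $[0,\eta/(2M)]$. So $\varphi$ becomes negative, which contradicts (3). ∎

For Corollary 1, apply the Claim to module $0$ with $w=x$, $q=h$, $v=z_1$ and $\psi=\min_d\nabla h^\top F_0$. Together with Proposition 1, this shows that all modules are regular on the maximal interval of any solution. The continuation argument above, which does not use uniqueness, shows that this interval is $[0,\infty)$. Regularity gives the stated bounds. ∎

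### E. Proof of Theorem 3

*(i)* By Theorem 1, module $0$ is regular on $[0,\infty)$. By Proposition 1, so are the others. The guards and (13) give the distance bound.

*(ii)* Repeat step (ii) of Appendix B, now with $z^*$ maximizing $\min_d\nabla h^\top F_0$ at $x(t_k)$. During a small round, $x$ moves by at most $Mm_k^2$. We may therefore take $\ell=-\lambda m_k-cm_k^2$, and Lemma 1 gives
$$
m_{k+1}\ge m_k\big(1-(\lambda+cm_k)\epsilon_k\big).
$$
For small $m_*$, it follows that $1/m_{k+1}\le1/m_k+\epsilon_k(\lambda/m_k+c')$ for a constant $c'$. With $b=c'/\lambda$,
$$
1/m_{k+1}+b\le(1+\lambda\epsilon_k)(1/m_k+b).
$$
After any other round, $m_{k+1}\ge\underline m$. Hence $1/m_k\le(1/\underline m+b)e^{\lambda t_k}$. Finally, $h\ge m_k/2$ during round $k$.

*(iii)* Since $\epsilon_k\le\sqrt{\bar\epsilon}\,m_k$, the guard of module $0$ never fires once $2M\sqrt{\bar\epsilon}<1$. Every round then completes its first ramp. A time $t\ge\bar\epsilon$ lies in a round $k\ge1$, and rounds $k-1$ and $k$ lie within time $2\bar\epsilon$ of $t$.

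We may assume that $J=J_\eta(t,x(t))$ is finite. Let $z^*$ attain it. In each of these two rounds, some bid of the highest rate has a reference within $c\bar\epsilon$ of $z^*$. For small $\bar\epsilon$, uniform continuity and the slack $\eta$ make that bid truthful.

By Lemma 1 and the ordering of equal rates, every reference used in the two rounds is within $J+c\bar\epsilon$ of $z_d(t,x(t))$. The point $\mu_1(t)$ lies in the convex hull of these references, and $\|z_1(t)-\mu_1(t)\|\le\bar\epsilon$. Choosing $(c+1)\bar\epsilon\le\eta$ finishes the proof. ∎

### F. Proof of Theorem 4

*(i)–(iii).* Consider the plants
$$
\dot x_1=-\alpha(x_1)+\beta(x)u_1,\qquad \dot x_2=u_2,
$$
with $\alpha=\omega$ in (i) and $\alpha=1$ otherwise. First apply the controller with $\beta=0$, and take a solution from $x^0$ that is maximal among those in $\operatorname{int}\mathcal C$. Its duration is at most $\int_0^{1/2}ds/\alpha(s)<\infty$, and its speed is bounded. The closure $\Gamma$ of its path therefore meets $\{x_1=0\}$ in at most one point.

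Choose a smooth $\beta\ge0$ whose zero set is $\{x:\operatorname{dist}(x,\Gamma)\le x_1\}$. The new plant agrees with the old one near every point of $\Gamma\cap\operatorname{int}\mathcal C$. The same solution is thus a maximal interior solution of the new closed loop, and the controller fails.

It remains to show that the new plant is of the stated kind. From any interior state, apply $u_1=0$ and a small constant $u_2$. The path tends to a point $(0,x_2)$, and these limit points fill an interval as $u_2$ varies. Choose a limit point outside $\Gamma$. There $\beta>0$.

At an interior point with $\beta>0$, the input $u=(\alpha/\beta,0)$ holds the state at rest. In (ii) this input is always admissible. In (i) it is admissible near the end of the path, because $\alpha(x_1)\to0$. In (iii), multiply $\beta$ by a constant so large that it is admissible at one interior point of the path from $x^0$.

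*(iv).* Take
$$
\dot x_1=\min\{1,1-x_1\},\qquad \dot x_2=b(x_1)u-|x_1|,
$$
with $b(x_1)=|x_1|$ for the first plant and $b(x_1)=-x_1$ for the second. The plants agree for $x_1\le0$.

Both are securable. While $x_1<0$ and $x_2>0$, use $u=-1$. This keeps $x_1^2-x_2$ constant, and so brings $x_2$ to zero by the time $x_1=0$. Otherwise use $u=\operatorname{sign}b(x_1)$, taken right-continuous in time, which keeps $x_2$ constant.

Suppose that one controller keeps both plants in $\mathcal C$ from a state with $x_1<0$. A safe solution of the first plant passes through the origin. Up to that time it also solves the second closed loop, so it extends to a safe solution of that loop. Since $\dot x_2\le0$, both solutions have $x_2=0$ from then on. Their state histories coincide, and hence so do their inputs. But after the origin the first plant requires $u=1$ almost everywhere, and the second requires $u=-1$. This is a contradiction. ∎

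## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Automat. Control*, 62(8):3861–3876, 2017.

[2] M. Nagumo. Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen. *Proc. Phys.-Math. Soc. Japan*, 24:551–559, 1942.

[3] Y. Wang and X. Xu. Proxy control barrier functions: Integrating barrier-based and Lyapunov-based safety-critical control design. arXiv:2501.03552, 2025.

[4] C. P. Bechlioulis and G. A. Rovithakis. A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. *Automatica*, 50(4):1217–1226, 2014.

[5] T. Berger, A. Ilchmann, and E. P. Ryan. Funnel control of nonlinear systems. *Math. Control Signals Systems*, 33:151–194, 2021.

[6] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann. A model-free approach to control barrier functions for higher-order systems. arXiv:2606.04790, 2026.

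[7] K. Lu, Z. Lyu, Y. Mo, Y. Hong, and H. Yu. Extremum seeking nonovershooting control of strict-feedback systems under unknown control direction. arXiv:2601.09998, 2026.

[8] R. Ray, Y. Nakahira, and S. Kar. Sample-optimal zero-violation safety for continuous control. arXiv:2403.06045, 2024.

[9] M. Ornik, S. Carr, A. Israel, and U. Topcu. Control-oriented learning on the fly. *IEEE Trans. Automat. Control*, 65(11):4800–4807, 2020.

[10] Differential-inclusion-robust control barrier functions for safe control with on-the-fly learning. arXiv:2612.28358, 2026.

[11] A. Capone, R. Cosner, A. D. Ames, and S. Hirche. Learning safe control via on-the-fly bandit exploration. arXiv:2506.10279, 2025.

[12] M. D. Kvalheim and D. E. Koditschek. Necessary conditions for feedback stabilization and safety. *J. Geom. Mech.*, 14(4):659–693, 2022.

[13] M. de Sa and A. D. Ames. Topological obstructions to the existence of control barrier functions. arXiv:2603.18422, 2026.

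[14] B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems Control Lett.*, 6(2):87–91, 1985.

[15] D. E. Miller and E. J. Davison. An adaptive controller which provides an arbitrarily good transient and steady-state response. *IEEE Trans. Automat. Control*, 36(1):68–81, 1991.

[16] D. Angeli and E. Mosca. Lyapunov-based switching supervisory control of nonlinear uncertain systems. *IEEE Trans. Automat. Control*, 47(3):500–505, 2002.

[17] N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[18] F. H. Clarke, L. Rifford, and R. J. Stern. Feedback in state constrained optimal control. *ESAIM Control Optim. Calc. Var.*, 7:97–133, 2002.

[19] P. Cardaliaguet. A differential game with two players and one target. *SIAM J. Control Optim.*, 34(4):1441–1460, 1996.
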